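# On the existence of kernels for warped proximal iterations: linear complementarity problems and constrained nonconvex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of warped proximal iterations for nonmonotone inclusions assumes a kernel with respect to which the operator is cohypomonotone. We determine when a continuous injective kernel exists for the normal map of a linear complementarity problem whose matrix $M$ has only convex solution sets. It exists if and only if the sign patterns that occur together in a solution set for $M$ also occur together in a solution set for $-M^\intercal$. The kernel can then be chosen to be a piecewise linear homeomorphism that makes the normal map monotone. Every sufficient matrix of order at most five passes this test, one of order six fails it, and the test is coNP-complete.

For the set-valued formulation of the problem, the test is necessary for all $M$ and exact for column adequate $M$. We also characterize the linear kernels of that formulation for all $M$. Finally, for smooth minimization over a compact convex set with nonredundant linear equality constraints, the KKT operator has an injective kernel only if the objective is convex on the feasible set.

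## 1. Introduction

Let $A\colon\mathbb R^n\to2^{\mathbb R^n}$ be an operator, possibly nonmonotone. Papadimitriou and Vu [16] study the warped proximal iteration for the inclusion $0\in Ax$ when $A^{-1}$ is $(\rho V,W)$-hypomonotone. After absorbing the bounded linear operator $V$ into the constant $\rho\ge0$, their hypothesis reads

$$\big(\forall (x,u),(x',u')\in\operatorname{gra}(A)\big)\qquad\langle u-u'\mid Wx-Wx'\rangle\ge-\rho\|u-u'\|^2. \tag{1.1}$$

We call $W\colon\mathbb R^n\to\mathbb R^n$ a *kernel* of $A$ if it is continuous, injective, and satisfies (1.1) for some $\rho\ge0$. Both continuity and injectivity are assumed in [16, Theorem 4(i)]. Since $W$ may be nonlinear, it is not apparent how much (1.1) restricts $A$. The reach of the method therefore depends on a prior question: which operators have a kernel?

We study this question for the linear complementarity problem

$$\operatorname{LCP}(q,M):\qquad w=Mx+q,\quad x\ge0,\quad w\ge0,\quad\langle x\mid w\rangle=0, \tag{1.2}$$

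which includes the KKT systems of quadratic programs. Problem (1.2) can be written as $0\in A_Mx+q$, or as $G_Mz+q=0$ with $z=x-w$, where

$$A_Mx=Mx+N_{\mathbb R^n_+}(x),\qquad G_Mz=Mz_+-z_-. \tag{1.3}$$

The map $G_M$ is the *normal map*. In both formulations, the existence of a kernel is independent of $q$.

Our main result, Theorem 5, reduces the existence of a kernel of $G_M$ to a finite condition on $M$, provided that the solution sets of (1.2) are convex for all $q$. The condition compares $M$ with $-M^\intercal$. When imposed only on pairs of solutions, it describes exactly the sufficient matrices of Cottle, Pang and Venkateswaran [7]. A kernel requires it for whole solution sets, and the two requirements first differ in order six.

A kernel of $A_M$ forces both the convexity of the solution sets and the same finite condition. We prove the converse for column adequate matrices and leave it open for the others. Linear kernels of $A_M$ are characterized without any restriction on $M$.

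Constrained nonconvex minimization is the motivating application in [16]. Theorem 11 gives a negative answer for smooth problems on compact convex sets with nonredundant equality constraints: if the KKT operator satisfies (1.1) with any injective $W$, then the problem is convex.

## 2. Background, Notation and Preliminary Results

We write $z_+$ and $z_-$ for the positive and negative parts of $z$, and $\circ$ for the coordinatewise product. Signs of vectors are taken coordinatewise in $\{-1,0,1\}$. Appendix A recalls the matrix classes and the published results that we use.

The coordinates of $\zeta=(x,w)\in\mathbb R^{2n}$ are indexed by *labels*: $\zeta_{i^+}=x_i$ and $\zeta_{i^-}=w_i$. The labels $i^+$ and $i^-$ are partners, and $\bar a$ denotes the partner of $a$. A set of labels is *complementary* if it contains no two partners, and *full* if it also has $n$ elements. We write $\mathbb R^\Lambda$ for the vectors supported in $\Lambda$, and $\mathcal Z$ for the nonnegative vectors with complementary support. Define

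$$E(x,w)=Mx-w,\qquad F(y,s)=M^\intercal y+s,\qquad S(u)=\{\zeta\in\mathcal Z\mid E\zeta=u\}.$$

Thus $S(-q)$ is the set of solutions of $\operatorname{LCP}(q,M)$, and $\{\eta\in\mathcal Z\mid F\eta=p\}$ is that of $\operatorname{LCP}(p,-M^\intercal)$.

Put $g_a=Ee_a$ and $[\xi,\delta]=\sum_a\xi_a\delta_{\bar a}$. For $\delta=(y,-M^\intercal y)\in\ker F$ and every $\xi\in\mathbb R^{2n}$,

$$\delta_a=-\langle g_{\bar a}\mid y\rangle,\qquad\langle E\xi\mid y\rangle=-[\xi,\delta]. \tag{2.1}$$

A set $B$ of labels is *independent* if the family $(g_a)_{a\in B}$ is linearly independent. A *circuit* is a nonzero element of $\ker E$ whose support is minimal and complementary. A *twin* of $\xi\in\ker E$ is a vector $\delta\in\ker F$ with $\operatorname{sign}\delta=\operatorname{sign}\xi$.

**Definition 1** *A vector $p$ **matches** $u$ if, for every $\zeta\in S(u)$, there is $\eta\ge0$ with $\operatorname{supp}\eta=\operatorname{supp}\zeta$ and $F\eta=p$. The matrix $M$ is **transposable** if every $u\in\mathbb R^n$ has a match.*

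A P-matrix is transposable because each $S(u)$ is a singleton. A positive semidefinite matrix is transposable with $\eta=\zeta$, because $(M+M^\intercal)x$ is constant on each solution set.

**Lemma 2** *Every column sufficient matrix has the following exchange property.*

(X) *If $B$ is a full complementary set and $a\in B$, then $g_a$ and $g_{\bar a}$ do not both lie in the span of $(g_b)_{b\in B\setminus\{a\}}$.*

*Whenever* (X) *holds, the following are true.*

(i) *Every independent complementary set is contained in a full independent one.*

(ii) *An element of $\ker F$ supported in an independent complementary set is zero.*

Proof. See Appendix B.1. □

**Lemma 3** *The following are equivalent.*

(i) *$M$ is sufficient.*

(ii) *$M$ is column sufficient and every circuit has a twin.*

(iii) *For all $u$ and all $\zeta,\zeta'\in S(u)$, there are $\eta,\eta'\ge0$ with $\operatorname{supp}\eta=\operatorname{supp}\zeta$, $\operatorname{supp}\eta'=\operatorname{supp}\zeta'$ and $F\eta=F\eta'$.*

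*In this case, every element of $\ker E$ with complementary support has a twin. By* (iii)*, every transposable matrix is sufficient.*

Proof. See Appendix B.2. □

## 3. Main Results

For a kernel $W$ and a step $\gamma>0$, the warped proximal iteration is

$$x_{k+1}\in(W+\gamma A)^{-1}(Wx_k). \tag{3.1}$$

Our results relate to earlier work as follows.

(i) Warped proximal iterations were introduced for monotone operators in [4]. With $W=\operatorname{Id}$, inequality (1.1) is cohypomonotonicity [5] [12]. With $\rho=0$, it is monotonicity of the pair $(A,W)$ [14] [15]. These papers and [16] derive convergence from the inequality. To our knowledge, no criterion for the existence of a nonlinear kernel was known for (1.2). The weak Minty conditions of [2] [9] are imposed only at solutions and are outside our scope.

(ii) The map $G_M$ is a homeomorphism exactly when $M$ is a P-matrix [6] [20], and $G_M$ is then its own kernel. The difficulty therefore lies in problems with several solutions.

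(iii) Sufficient matrices were introduced in [7] and identified with the $P_*$-matrices in [23]. Their treatment by sign vectors goes back to Fukuda and Terlaky [10]. Lemmas 2 and 3 use exchange arguments of the kind found in that literature.

(iv) The gap between sufficient and transposable matrices rests on a known geometric fact: vector configurations with the same oriented matroid can have different regular subdivisions [8]. The hexagon in Appendix D.1 and the special role of rank and corank two come from that theory.

The next result reduces the search for a match to a condition on edges. For a column sufficient matrix, each nonempty $S(u)$ is convex. It is therefore the pointed polyhedron $\{\zeta\in\mathbb R^\Lambda_+\mid E\zeta=u\}$, where $\Lambda$ is the union of its supports.

**Proposition 4** *Let $M$ be sufficient. Suppose that each vertex $v$ of $S(u)$ is assigned a vector $\phi^v\in\ker F$ such that*

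$$\operatorname{sign}(\phi^{v'}-\phi^v)=\operatorname{sign}(v'-v)\quad\text{for every bounded edge }[v,v']. \tag{3.2}$$

*Then $u$ has a match.*

Proof. See Appendix C.1. □

**Theorem 5** *For every real $n\times n$ matrix $M$, the following are equivalent.*

(i) *$M$ is transposable.*

(ii) *The solution set of $\operatorname{LCP}(q,M)$ is convex for every $q$, and $G_M$ has a kernel.*

(iii) *The solution set of $\operatorname{LCP}(q,M)$ is convex for every $q$, and there is a positively homogeneous, piecewise linear homeomorphism $W$ of $\mathbb R^n$ such that*

$$(\forall z,z'\in\mathbb R^n)\qquad\langle G_Mz-G_Mz'\mid Wz-Wz'\rangle\ge\|G_Mz-G_Mz'\|^2. \tag{3.3}$$

*Moreover, if $A_M$ has a kernel, then* (i)–(iii) *hold.*

Proof. See Appendices C.2 and C.3. □

For the set-valued formulation we have two further exact criteria.

**Theorem 6** *Let $M$ be a real $n\times n$ matrix.*

(i) *An invertible matrix $W$ is a kernel of $A_M$ if and only if, for every $x\in\mathbb R^n$,*

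$$x\circ Mx\le0\quad\Longrightarrow\quad\operatorname{sign}(Wx)=\operatorname{sign}x\ \text{ and }\ \operatorname{sign}(M^\intercal Wx)=-\operatorname{sign}(Mx). \tag{3.4}$$

*In particular, $A_M$ is cohypomonotone if and only if $x\circ Mx\le0$ implies $\operatorname{sign}(M^\intercal x)=-\operatorname{sign}(Mx)$.*

(ii) *If $M$ is column adequate, then $A_M$ has a kernel if and only if $M$ is transposable. The kernel can be chosen to be a piecewise linear homeomorphism.*

Proof. See Appendix C.4. □

**Remark 7** *Convexity cannot be omitted from Theorem 5(ii). For $M=\begin{pmatrix}0&0\\1&1\end{pmatrix}$, the map $Wz=(z_1,(z_1)_++z_2)$ is a kernel of $G_M$. Yet the solutions for $q=(0,-1)$ form the nonconvex set $\{(t,(1-t)_+)\mid t\ge0\}$.*

*The construction behind Theorem 5 may use exponentially many pieces. We make no claim that it gives an efficient algorithm.*

## 4. Applications

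### 4.1. Linear complementarity problems with sufficient matrices

The results of Section 3 locate the matrices that have kernels within the classical hierarchy.

**Theorem 8** *The following hold.*

(i) *Every sufficient matrix of order at most five is transposable.*

(ii) *There are sufficient matrices of order six, arbitrarily close to a symmetric positive semidefinite matrix, for which neither $A_M$ nor $G_M$ has a kernel.*

(iii) *There is a matrix of order four for which $A_M$ has a piecewise linear kernel but no linear kernel.*

(iv) *Deciding whether a rational matrix is transposable is coNP-complete.*

Proof. See Appendix D.1. □

A transposable matrix has a single kernel that works for every solvable right-hand side, starting point and step. For the remaining sufficient matrices, the unwarped iteration still converges if the step may depend on the data.

**Corollary 9** *Suppose that $\operatorname{LCP}(q,M)$ has a solution.*

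(i) *Let $M$ be transposable and let $W$ be as in Theorem 5(iii). For every $\gamma>0$ and every starting point, iteration (3.1) with $A=G_M+q$ is well defined and converges R-linearly to a zero of $G_M+q$.*

(ii) *Let $M$ be sufficient and $x_0\in\mathbb R^n$. There is $\gamma_0=\gamma_0(M,q,x_0)$ such that, for $\gamma\ge\gamma_0$, iteration (3.1) with $A=A_M+q$ and $W=\operatorname{Id}$ converges R-linearly to a solution.*

Proof. See Appendix D.2. □

### 4.2. Constrained nonconvex programming

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $f\colon\mathbb R^n\to\mathbb R$ be continuously differentiable and $C\colon\mathbb R^n\to\mathbb R^m$ linear, where $m=0$ is allowed. The problem

$$\underset{x\in X,\ Cx=d}{\text{minimize}}\ f(x) \tag{4.1}$$

has the KKT operator

$$\boldsymbol A(x,\lambda)=\big(\nabla f(x)+N_X(x)-C^\intercal\lambda,\ Cx-d\big). \tag{4.2}$$

For quadratic $f$, this is the operator of [16, Section 4.2].

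**Lemma 10** *Let $K\subset\mathbb R^n$ be compact and convex, and suppose that $f$ is not convex on $K$. Then, for all $u$ in a nonempty open set, the inclusion $u\in\nabla f(x)+N_K(x)$ has at least two solutions.*

Proof. See Appendix D.3. □

The proof combines Kuiper's minimal-face argument for tight sets [13] with a linking argument [18].

**Theorem 11** *Suppose that $C(X)$ has nonempty interior in $\mathbb R^m$. If $\boldsymbol A$ satisfies (1.1) for some $\rho\ge0$ and some injective map $W$, continuous or not, then $f$ is convex on the feasible set of (4.1).*

Proof. See Appendix D.4. □

The closest earlier statements derive convexity from monotonicity of the subdifferential [17], or from local injectivity of the gradient together with a supporting hyperplane [3].

## Appendix A. Definitions and Quoted Results

**Definition 12** *A real square matrix $M$ is*

(i) *a P-matrix (a $P_0$-matrix) if its principal minors are positive (nonnegative);*

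(ii) *column sufficient if $x\circ Mx\le0$ implies $x\circ Mx=0$;*

(iii) *sufficient if both $M$ and $M^\intercal$ are column sufficient;*

(iv) *column adequate if $x\circ Mx\le0$ implies $Mx=0$.*

*A vector $\xi'$ conforms to $\xi$ if each nonzero coordinate of $\xi'$ has the sign of the corresponding coordinate of $\xi$.*

We call the numbers $\xi_a\xi_{\bar a}$ the *products* of $\xi\in\mathbb R^{2n}$. Column sufficiency says that an element of $\ker E$ with nonpositive products has complementary support.

**Fact 13** *The following results are known.*

(i) [6] [7] *$M$ is column sufficient if and only if $\operatorname{LCP}(q,M)$ has a convex solution set for every $q$. Such a matrix is a $P_0$-matrix. If $M$ is a $P_0$-matrix, then $M+\varepsilon\operatorname{Id}$ is a P-matrix for all $\varepsilon>0$. For a P-matrix, (1.2) has exactly one solution for every $q$.*

(ii) [7] *If $M$ is sufficient, every feasible problem (1.2) is solvable. Equivalently, $E(\mathcal Z)$ is the convex cone $E(\mathbb R^{2n}_+)$.*

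(iii) [6, Section 3.4] *A $P_0$-matrix is column adequate if, for every vanishing principal minor, the corresponding columns of the matrix are linearly dependent.*

(iv) [23] *If $M$ is sufficient, there is $\theta\ge0$ such that $\langle x\mid Mx\rangle+4\theta\sum_i(x_i(Mx)_i)_+\ge0$ for all $x$.*

(v) [21] *Every vector of a subspace is a sum of vectors of minimal support in that subspace, each conforming to it.*

(vi) [11] *For a polyhedron $P$ and a linear map $L$, there is $c$ with the following property. For all $\xi\in P$ and $v\in L(P)$, some $\xi'\in P$ satisfies $L\xi'=v$ and $\|\xi-\xi'\|\le c\|L\xi-v\|$.*

(vii) [19] *If $\operatorname{gra}(A)$ is a finite union of polyhedra and $\operatorname{zer}(A)\neq\emptyset$, there are $c,r>0$ such that $\operatorname{dist}(x,\operatorname{zer}(A))\le c\|u\|$ whenever $u\in Ax$ and $\|u\|\le r$.*

(viii) [1] *A monotone operator on a Euclidean space has at most one value outside a Lebesgue null set.*

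## Appendix B. Proofs of Section 2

### B.1. Proof of Lemma 2

Proof. Suppose that (X) fails for $B$ and $a$. Then $\ker E$ contains a vector supported in $B\cup\{\bar a\}$ with coordinates $1$ at $a$ and $-1$ at $\bar a$. Hence $M$ is not column sufficient.

(i) Let $B_0$ be independent and complementary. Choose a full complementary set $B\supset B_0$ for which $(g_b)_{b\in B}$ has maximal rank. If $B$ were dependent, some $g_a$ with $a\in B\setminus B_0$ would lie in the span of the other members. By (X), replacing $a$ with $\bar a$ would increase the rank.

(ii) Let $\delta=(y,-M^\intercal y)$ be supported in $B_0$, and take $B$ as in (i). Then $\delta_{\bar b}=0$ for all $b\in B$. By (2.1), $y$ is orthogonal to the basis $(g_b)_{b\in B}$, so $y=0$. □

### B.2. Proof of Lemma 3

Proof. Under (ii), Fact 13(v) shows that every element of $\ker E$ with complementary support has a twin: add the twins of the circuits in a conformal decomposition.

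(ii)⇒(iii). The vector $\zeta'-\zeta\in\ker E$ has nonpositive products. It therefore has complementary support and a twin $\delta$. Set $\eta_a=0$ if $\zeta_a=0$, $\eta_a=-\delta_a$ if $\zeta_a>0=\zeta'_a$, and $\eta_a=1+|\delta_a|$ otherwise. Then $\eta$ and $\eta'=\eta+\delta$ are as required.

(iii)⇒(ii). Let $\xi\in\ker E$ have nonpositive products. Then $\xi_+$ and $\xi_-$ belong to the same $S(u)$. The difference $\delta$ of the two vectors supplied by (iii) is a twin of $\xi$. In particular, circuits have twins. By (2.1), $\sum_a\xi_a\delta_{\bar a}=0$. Each term has the sign of $\xi_a\xi_{\bar a}\le0$, so all products of $\xi$ vanish.

(ii)⇒(i). Suppose that $M^\intercal$ is not column sufficient. Then some $\delta=(y,-M^\intercal y)$ has nonnegative products, not all zero. Choose one with minimal support, and put $B_0=\{a\mid\delta_a\ne0=\delta_{\bar a}\}$. The set $B_0$ is independent. Otherwise it would support a circuit, and subtracting a multiple of its twin would shrink the support of $\delta$ without changing the products.

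Let $L\subset\mathbb R^{2n}$ be spanned by the following $n$ vectors:

- $e_a$ for $a\in B_0$;
- $\delta_{i^+}e_{i^+}-\delta_{i^-}e_{i^-}$ when $\delta_{i^+}\delta_{i^-}>0$;
- $e_{i^+}-e_{i^-}$ when $\delta_{i^+}=\delta_{i^-}=0$.

The functional $[\,\cdot\,,\delta]$ vanishes on $L$, so $E(L)$ is orthogonal to $y\ne0$. Hence $L$ contains a nonzero $\xi\in\ker E$. Its products are nonpositive, so they vanish, and $\xi$ is supported in $B_0$. This contradicts independence.

(i)⇒(ii). Let $\xi$ be a circuit with support $\Lambda$. Replacing $M$ by $M^\intercal$ interchanges $\ker E$ and $\ker F$, up to the sign of the second block. Lemma 2(ii) for $M^\intercal$ thus gives a nonzero $\delta\in\ker F$ supported in $\Lambda$. Proper subsets of $\Lambda$ are independent, so Lemma 2(ii) for $M$ gives $\operatorname{supp}\delta=\Lambda$.

Let $a\ne b$ belong to $\Lambda$. Extend $\Lambda\setminus\{a\}$ to a full independent set $B$, which must contain $\bar a$. There is $\xi'\in\ker E$ supported in $B\cup\{\bar b\}$ with $\xi'_{\bar b}=1$. From $[\xi',\delta]=0$ we get $\xi'_{\bar a}=-\delta_b/\delta_a$. The only products of $\xi'+t\xi$ that can be nonzero are

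$$-t\,\xi_a\delta_b/\delta_a\qquad\text{and}\qquad\xi'_b+t\xi_b.$$

If $\xi_a\delta_a$ and $\xi_b\delta_b$ had opposite signs, both products would be negative as $t\xi_b\to-\infty$. This contradicts column sufficiency. Hence $\delta$ or $-\delta$ is a twin of $\xi$. □

## Appendix C. Proofs of Section 3

### C.1. Proof of Proposition 4

Proof. Let $a$ be a label whose coordinate vanishes somewhere on $S(u)$. The vertices of the face $\{\zeta\in S(u)\mid\zeta_a=0\}$ are connected by its bounded edges. By (3.2), $\phi^v_a$ has a common value $\mu_a$ at these vertices. From any other vertex, a path of bounded edges along which $\zeta_a$ strictly decreases leads to this face. Hence $\phi_a^v>\mu_a$ at every other vertex.

For a label whose coordinate never vanishes on $S(u)$, choose $\mu_a<\min_v\phi^v_a$. Then $\eta^v=\phi^v-\mu$ is nonnegative, has the support of $v$, and satisfies $F\eta^v=p$ with $p=-F\mu$.

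Every $\zeta\in S(u)$ is a convex combination of vertices plus a nonnegative element of $\ker E$ with complementary support. Take the same combination of the vectors $\eta^v$ and add a twin of that element. The result is nonnegative, has the support of $\zeta$, and is mapped to $p$ by $F$. □

### C.2. Proof of Theorem 5: a kernel implies transposability

Proof. We treat two cases together. In the first, (ii) holds with kernel $W$, and we set $Y(x,w)=W(x-w)$. In the second, $W$ is a kernel of $A_M$, and we set $Y(x,w)=Wx$. In both cases $Y\colon\mathcal Z\to\mathbb R^n$ is continuous, is injective on each $S(u)$, and satisfies

$$\langle E\zeta-E\zeta'\mid Y\zeta-Y\zeta'\rangle\ge-\rho\|E\zeta-E\zeta'\|^2. \tag{C.1}$$

Put $\phi(\zeta)=(Y\zeta,-M^\intercal Y\zeta)\in\ker F$.

*Step 1: signs of increments.* Let $\zeta\ne\zeta'$ lie in the same $S(u)$, and put $\delta=\phi(\zeta')-\phi(\zeta)\ne0$. If $\zeta_a=0$, then $\zeta+te_{\bar a}\in\mathcal Z$ for $t>0$. Apply (C.1) to this point and $\zeta'$, divide by $t$, and let $t\downarrow0$. We obtain $\langle g_{\bar a}\mid Y\zeta-Y\zeta'\rangle\ge0$. By (2.1) and symmetry,

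$$\zeta_a=0\ \Rightarrow\ \delta_a\ge0,\qquad\zeta'_a=0\ \Rightarrow\ \delta_a\le0. \tag{C.2}$$

If $\zeta_{\bar a}>0$, small negative $t$ are also allowed, and $\delta_a=0$. The same holds if $\zeta'_{\bar a}>0$. Consequently,

$$\operatorname{supp}\delta\subset\{a\mid\zeta_a+\zeta'_a>0=\zeta_{\bar a}+\zeta'_{\bar a}\}. \tag{C.3}$$

*Step 2: property* (X). In the first case, (X) follows from Fact 13(i) and Lemma 2. In the second case, suppose that (X) fails. There are then an index $i$ and a complementary set $B$, with one label for each index other than $i$, such that $g_{i^+}$ and $g_{i^-}$ lie in $L=\operatorname{span}(g_b)_{b\in B}$.

Put $K=\ker E\cap\mathbb R^B$ and $k=\dim K$. Then $\dim L^\perp=k+1$. Choose $\xi^\pm\in\ker E$ supported in $B\cup\{i^\pm\}$ with coordinate $1$ at $i^\pm$. For small $\xi\in K$ and small $\sigma,t>0$, consider the following points of $\mathcal Z$:

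$$\zeta^0=\sum_{b\in B}e_b,\qquad\zeta^1=\zeta^0+\xi+\sigma\xi^-,\qquad\zeta^2=\zeta^1-\sigma e_{i^-},\qquad\zeta^3=\zeta^2+t\xi^+.$$

We have $E\zeta^0=E\zeta^1$ and $E\zeta^2=E\zeta^3$. All four points vanish on the partners of $B$. By (C.2) and (2.1), both $Y\zeta^1-Y\zeta^0$ and $Y\zeta^3-Y\zeta^2$ lie in $L^\perp$. Also $Y\zeta^1=Y\zeta^2$, since these points have the same first block. Hence $Y\zeta^3\in Y\zeta^0+L^\perp$.

The first block of $\zeta^3$ is that of $\zeta^0+\xi+\sigma\xi^-+t\xi^+$, and projection onto the first block is injective on $\ker E$. Thus $(\xi,\sigma,t)\mapsto Y\zeta^3$ is a continuous injection from an open subset of $\mathbb R^{k+2}$ into an affine space of dimension $k+1$. Invariance of domain rules this out.

*Step 3: column sufficiency.* Suppose that some $\xi\in\ker E$ has nonpositive products, not all zero, and choose it with minimal support. The set $B_0=\{a\mid\xi_a\ne0=\xi_{\bar a}\}$ is independent. Otherwise an element of $\ker E\cap\mathbb R^{B_0}$ could be subtracted to shrink the support without changing the products.

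The distinct points $\xi_+$ and $\xi_-$ lie in the same $S(u)$. By (C.3), the nonzero vector $\phi(\xi_+)-\phi(\xi_-)$ is supported in $B_0$. This contradicts Lemma 2(ii).

*Step 4: twins.* Let $\xi$ be a circuit. By (C.2), the nonzero vector $\phi(\xi_+)-\phi(\xi_-)$ conforms to $\xi$. By Lemma 2(ii), its support is not a proper subset of $\operatorname{supp}\xi$. It is therefore a twin of $\xi$, and $M$ is sufficient by Lemma 3.

*Step 5: edges.* Let $[v,v']$ be a bounded edge of $S(u)$, and let $\Lambda=\operatorname{supp}(v+v')$. The space $\ker E\cap\mathbb R^\Lambda$ is spanned by $\xi=v'-v$, so $\xi$ is a circuit. Let $\delta^0$ be a twin of $\xi$. By (C.3), $\delta=\phi(v')-\phi(v)$ is supported in $\Lambda$.

Distinct vertices have incomparable supports, so there is a label $a$ with $v_a=0<v'_a$. The set $\Lambda\setminus\{a\}$ is independent, and Lemma 2(ii) gives $\delta=(\delta_a/\delta^0_a)\delta^0$. The factor is nonnegative by (C.2), and nonzero since $\delta\ne0$. Hence (3.2) holds with $\phi^v=\phi(v)$. By Proposition 4, $M$ is transposable.

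This proves (ii)⇒(i), and also that a kernel of $A_M$ implies (i). □

### C.3. Proof of Theorem 5: construction of the kernel

Proof. The implication (iii)⇒(ii) is clear, so assume (i). By Lemma 3 and Fact 13(i)–(ii), the solution sets are convex and $U=E(\mathcal Z)$ is a convex cone.

*Step 1: a piecewise linear choice of matches.* Choose a finite simplicial fan $\Sigma$ with support $U$ such that $E(\mathbb R^\Lambda_+)$ is a union of cones of $\Sigma$ for every complementary $\Lambda$. Such a fan is obtained by triangulating a hyperplane arrangement that includes the coordinate hyperplanes and defining hyperplanes for all these cones. On each ray of $\Sigma$, choose a generator $u_j$ and a match $p_j$ for it. Define $\beta\colon U\to\mathbb R^n$ by $\beta(u_j)=p_j$ and linearity on each cone.

We claim that $\beta(u)$ matches $u$ for every $u\in U$. Let $\zeta\in S(u)$ have support $\Lambda$. Let $\tau\in\Sigma$ contain $u$ in its relative interior, and write $u=\sum_j\lambda_ju_j$ over the generators of $\tau$, with $\lambda_j>0$.

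Each vertex of $\{\zeta'\in\mathbb R_+^\Lambda\mid E\zeta'=u\}$ has an independent support $B$. Since $u\in E(\mathbb R_+^B)$, we have $\tau\subset E(\mathbb R^B_+)$. By independence, the vertex is the combination, with coefficients $\lambda_j$, of the preimages of the $u_j$ in $\mathbb R^B_+$. Writing $\zeta$ as a convex combination of vertices plus a recession vector, we get

$$\zeta=\zeta^0+\sum_j\lambda_j\zeta^j,\qquad\zeta^0,\zeta^j\in\mathbb R^\Lambda_+,\quad E\zeta^0=0,\quad E\zeta^j=u_j.$$

Let $\eta^0$ be a twin of $\zeta^0$. Choose $\eta^j\ge0$ with the support of $\zeta^j$ and with $F\eta^j=p_j$. Then $\eta=\eta^0+\sum_j\lambda_j\eta^j$ has support $\Lambda$ and satisfies $F\eta=\beta(u)$. This proves the claim.

*Step 2: an injective selection.* For complementary $\Lambda$ and $\tau\in\Sigma$, put

$$\mathcal C(\Lambda,\tau)=\{(\zeta,u)\in\mathbb R^\Lambda_+\times\tau\mid E\zeta=u\},\qquad\mathcal C'(\Lambda,\tau)=\{(\eta,u)\in\mathbb R^\Lambda_+\times\tau\mid F\eta=\beta(u)\}.$$

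These sets are linear sections of the pointed cone $\mathbb R_+^\Lambda\times\tau$, and their faces are the sections of its faces. Each of the two families is therefore a fan of pointed cones.

Define the *type* of a point as the pair formed by the support of its first component and the smallest cone of $\Sigma$ containing $u$. In either fan, the relative interiors of the cones are exactly the nonempty sets of constant type. The face relation is componentwise inclusion of types.

Choose a point $(\zeta_c,u_c)$ in the relative interior of each nonzero cone $c$ of the first fan. By Step 1, the second fan contains a point $(\eta_c,u_c)$ of the same type and with the same second component. The cones spanned by the points $(\zeta_c,u_c)$ along chains of faces form a barycentric subdivision of the first fan. The corresponding cones spanned by the points $(\eta_c,u_c)$ form a subfan of a barycentric subdivision of the second.

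The assignment $(\zeta_c,u_c)\mapsto(\eta_c,u_c)$ thus extends, linearly on each of these simplicial cones, to a continuous injection. The extension preserves $u$ and the type. Since $z\mapsto((z_+,z_-),G_Mz)$ parametrizes the first fan, we obtain a continuous, positively homogeneous, piecewise linear map $z\mapsto\eta(z)=(y(z),s(z))\ge0$ such that

$$\operatorname{supp}\eta(z)=\operatorname{supp}(z_+,z_-),\qquad F\eta(z)=\beta(G_Mz),\qquad z\mapsto(\eta(z),G_Mz)\text{ is injective}. \tag{C.4}$$

*Step 3: the inequality.* Consider the finitely many polyhedra

$$\mathcal R(\Lambda,\tau)=\{(\zeta,\eta,u)\in\mathbb R^\Lambda_+\times\mathbb R^\Lambda_+\times\tau\mid E\zeta=u,\ F\eta=\beta(u)\},$$

which we call pieces. Their projections to the variable $u$ cover $U$. Let $\kappa$ be a common constant in Fact 13(vi) for these projections. Writing $y$ for the first block of $\eta$, we claim that any two points $(\zeta,\eta,u)$ and $(\zeta',\eta',u')$ of any pieces satisfy

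$$\langle u'-u\mid y'-y\rangle\ge-\kappa\|u'-u\|^2. \tag{C.5}$$

Suppose first that the piece containing $(\zeta',\eta',u')$ also contains a point over $u$. Then it contains a point $(\zeta'',\eta'',u)$ with $\|\eta''-\eta'\|\le\kappa\|u-u'\|$. We have $\eta''-\eta\in\ker F$. Moreover $[\zeta,\eta]=[\zeta',\eta'']=0$, since each pair is supported in one complementary set. By (2.1),

$$\langle u'-u\mid y''-y\rangle=-[\zeta'-\zeta,\eta''-\eta]=[\zeta',\eta]+[\zeta,\eta'']\ge0.$$

This gives (C.5) in this case.

In general, the segment $u_t=u+t(u'-u)$, $0\le t\le1$, lies in $U$. Divide $[0,1]$ into finitely many closed intervals, over each of which the segment lies in the projection of a single piece. At the midpoint of each interval, choose a point of that piece. At the interior division points choose any points, and at $0$ and $1$ keep the given ones. The first case applies to any two consecutive parameters $t<t'$ and gives

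$$\langle u'-u\mid y_{t'}-y_t\rangle\ge-\kappa(t'-t)\|u'-u\|^2.$$

Summing these inequalities proves (C.5).

*Step 4: the kernel.* Define

$$Wz=y(z)+(\kappa+1)G_Mz. \tag{C.6}$$

Inequality (3.3) follows from (C.5). If $Wz=Wz'$, then (3.3) gives $G_Mz=G_Mz'$, and hence $y(z)=y(z')$. By (C.4), $s(z)=s(z')$ and then $z=z'$.

Thus $W$ is continuous, injective and positively homogeneous. It follows that $\|Wz\|\ge c\|z\|$ for some $c>0$, so its range is closed. By invariance of domain, $W$ is open. Hence it is a homeomorphism of $\mathbb R^n$. □

### C.4. Proof of Theorem 6

Proof. Let $(x,w)$ be the difference of two points of $\mathcal Z$, and put $u=Mx-w$. Then $x\circ w\le0$. Apply Fact 13(vi) to $E$ and the cone of vectors conforming to $(x,w)$. There are finitely many such cones, so we obtain a constant $c=c(M)$ and a vector $x^0$ such that

$$(x^0,Mx^0)\text{ conforms to }(x,w),\qquad\|x-x^0\|\le c\|u\|. \tag{C.7}$$

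In particular, $x^0\circ Mx^0\le0$.

(i) Assume (3.4). Then $\delta=(Wx^0,-M^\intercal Wx^0)$ conforms to $(x,w)$, and (2.1) gives $\langle u\mid Wx^0\rangle=-[(x,w),\delta]\ge0$. Hence $\langle u\mid Wx\rangle\ge-c\|W\|\|u\|^2$.

Conversely, let $W$ be a linear kernel. By Steps 3 and 4 of Appendix C.2, $M$ is column sufficient and the conclusion of (3.4) holds whenever $(x,Mx)$ is a circuit. Any $x$ with $x\circ Mx\le0$ gives a vector $(x,Mx)$ with complementary support. Fact 13(v) and linearity yield (3.4).

(ii) Necessity is part of Theorem 5. Let $M$ be transposable and column adequate, and take $W$ from (C.6). On $\mathbb R^n_+$ we have $Wx=y(x)+(\kappa+1)Mx$, where $y(x)\ge0$ has the support of $x$ and $M^\intercal y(x)=\beta(Mx)$.

Take two points $(x,w),(x',w')\in\mathcal Z$, and denote differences by $\Delta$. In (C.7), column adequacy gives $Mx^0=0$, so $\|M\Delta x\|\le c\|M\|\|\Delta u\|$. Complementarity gives $\langle\Delta w\mid\Delta y\rangle\le0$. With $M^\dagger$ the pseudoinverse of $M$, it follows that

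$$\langle\Delta u\mid\Delta y\rangle\ge\langle M\Delta x\mid\Delta y\rangle=\langle M^\dagger M\Delta x\mid\beta(Mx)-\beta(Mx')\rangle\ge-\|M^\dagger\|\operatorname{Lip}(\beta)\|M\Delta x\|^2.$$

The remaining term $(\kappa+1)\langle\Delta u\mid M\Delta x\rangle$ is also bounded below by a constant multiple of $-\|\Delta u\|^2$. Hence (1.1) holds. □

## Appendix D. Proofs of Section 4

### D.1. Proof of Theorem 8

Proof. (i) Let $S(u)\ne\emptyset$, and let $\Lambda$ be the union of its supports. Put $K=\ker E\cap\mathbb R^\Lambda$ and $K'=\ker F\cap\mathbb R^\Lambda$. By Lemma 3 for $M$ and $M^\intercal$, these spaces have the same sign vectors, and hence the same dimension. Also $\dim S(u)=\dim K$. Since $|\Lambda|\le5$, either the dimension or the codimension of $K$ in $\mathbb R^\Lambda$ is at most two.

Suppose that $\dim K\le2$. Unless $S(u)$ is a bounded polygon, its bounded edges form a path, and adding twins along the path gives (3.2). For a bounded polygon, let $\xi^1,\dots,\xi^r$ be the consecutive edge vectors, with twins $\delta^1,\dots,\delta^r$. To obtain (3.2), it suffices to find a vanishing combination of the $\delta^j$ with positive coefficients.

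If there is none, the $\delta^j$ lie in a closed half-plane of $K'$. Rotate it until its boundary contains some $\delta^j$. This vector has minimal support, so the boundary is $\{\delta\in K'\mid\delta_a=0\}$ for a coordinate $a$ that does not vanish identically on $K'$, or on $K$. The numbers $\xi^j_a$ are then all nonnegative or all nonpositive. Their sum is zero, so they all vanish. This is impossible because the $\xi^j$ span $K$. Proposition 4 now gives a match.

Suppose next that the codimension is at most two. Let $r_a$ and $r'_a$ be the classes of $e_a$ in $\mathbb R^\Lambda/K$ and $\mathbb R^\Lambda/K'$. The two families have the same signs of linear dependencies. They therefore have the same zero members and the same positively and negatively parallel pairs. In dimension two, the rays through $\pm r_a$ and through $\pm r'_a$ also occur in the same circular order, up to reversal.

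Hence there is an odd, positively homogeneous homeomorphism $h$ between the quotients that maps each $\mathbb R_+r_a$ onto $\mathbb R_+r'_a$. In dimension at most two, $h$ and $h^{-1}$ preserve half-spaces through the origin, and hence closed convex cones. For every $B\subset\Lambda$, the map $h$ thus sends the relative interior of $\operatorname{cone}(r_a)_{a\in B}$ onto that of $\operatorname{cone}(r'_a)_{a\in B}$.

A class lies in such a relative interior exactly when it contains a nonnegative vector with support $B$. All points of $S(u)$ have the same class $r$. The value of $F$ on the class $h(r)$ therefore matches $u$.

(ii) Let $c_j=(1,v_j)\in\mathbb R^3$, where $v_1,\dots,v_6$ are

$$(1,0),\quad(0,1),\quad(-1,1),\quad(-1,0),\quad(0,-1),\quad(1,-1).$$

For $0<\varepsilon<1$, put $b_1=(1,1,\varepsilon)$ and $b_j=c_j$ for $j>1$. Set $M_{ij}=\langle b_i\mid c_j\rangle$, that is,

$$M=\begin{pmatrix}2&1+\varepsilon&\varepsilon&0&1-\varepsilon&2-\varepsilon\\1&2&2&1&0&0\\0&2&3&2&0&-1\\0&1&2&2&1&0\\1&0&0&1&2&2\\2&0&-1&0&2&3\end{pmatrix}.$$

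This matrix has rank three and positive diagonal, and it tends to a Gram matrix as $\varepsilon\to0$. The principal minors of order two that involve the first index are $3-\varepsilon$, $6$, $4$, $3+\varepsilon$ and $2+2\varepsilon$. The others are positive Gram determinants. Those of order three equal $\det(b_i,b_j,b_k)\det(c_i,c_j,c_k)$. They are positive because both families describe strictly convex hexagons in counterclockwise order. By Fact 13(iii), $M$ and $M^\intercal$ are column adequate, so $M$ is sufficient.

Since $c_j+c_{j+3}=(2,0,0)$, the three points $(e_j+e_{j+3},0)$, $j=1,2,3$, lie in one $S(u)$. The $c_j$ span $\mathbb R^3$, so $M^\intercal y$ determines $\sum_iy_ib_i$. A match for $u$ would therefore give a point common to the three long diagonals of the perturbed hexagon. Two of them meet only at the origin, while the third, from $(1,\varepsilon)$ to $(-1,0)$, misses it. Thus $M$ is not transposable. By Theorem 5, neither $G_M$ nor $A_M$ has a kernel.

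(iii) Let $t=(0,1,2,3)$, $t'=(0,1,2,4)$ and $M_{ij}=1+t'_it_j$. This matrix has rank two and positive diagonal. Its principal minors of order two are $(t'_i-t'_j)(t_i-t_j)>0$. Hence $M$ and $M^\intercal$ are column adequate. By (i) and Theorem 6(ii), $A_M$ has a piecewise linear kernel.

The vectors $x=(1,-2,1,0)$ and $x'=(0,1,-2,1)$ lie in $\ker M$. By (3.4), a linear kernel would satisfy $Wx=\alpha(1,-2,1,0)$ and $Wx'=\alpha'(0,2,-3,1)$ with $\alpha,\alpha'>0$. The second coordinate of $x+2x'$ vanishes, which forces $\alpha=2\alpha'$. The third coordinate of $2x+x'$ vanishes, which forces $2\alpha=3\alpha'$. These equations are incompatible.

(iv) For complementary $\Lambda$, let $O_\Lambda$ be the convex set of nonnegative vectors with support exactly $\Lambda$. Transposability says that whenever some of the sets $E(O_\Lambda)$ have a common point, so do the corresponding sets $F(O_\Lambda)$. By Helly's theorem, a failure is witnessed by at most $n+1$ sets $\Lambda$. Both intersections can be tested by linear programming, since homogeneity allows "$>0$" to be replaced with "$\ge1$". Hence the problem is in coNP.

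Recognizing $P_0$-matrices is coNP-complete [22]. Given an integer matrix $M$, choose a rational $\varepsilon>0$ of polynomial size such that adding $\varepsilon\operatorname{Id}$ changes every principal minor by less than one. If $M$ is a $P_0$-matrix, then $M+\varepsilon\operatorname{Id}$ is a P-matrix and is transposable. Otherwise $M+\varepsilon\operatorname{Id}$ is not a $P_0$-matrix, so it is not transposable by Lemma 3 and Fact 13(i). □

### D.2. Proof of Corollary 9

Proof. (i) By (3.3), $T=G_M\circ W^{-1}+q$ is continuous and monotone, hence maximally monotone. It is also piecewise affine. The iteration is equivalent to $v_{k+1}=(\operatorname{Id}+\gamma T)^{-1}v_k$ with $v_k=Wx_k$. For $D_k=\operatorname{dist}(v_k,\operatorname{zer}(T))$, firm nonexpansiveness gives

$$D_{k+1}^2\le D_k^2-\|v_{k+1}-v_k\|^2.$$

The steps tend to zero, so Fact 13(vii) eventually gives $D_{k+1}\le c\|v_{k+1}-v_k\|/\gamma$. Thus $D_k$ decays geometrically, and so does $\|v_{k+1}-v_k\|\le D_k$. Since $W^{-1}$ is piecewise linear, it is Lipschitz, and the assertion follows.

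(ii) The iteration is well defined because $\operatorname{Id}+\gamma M$ is a P-matrix. Let $x^*$ be a solution nearest to $x_k$. Put $e=x_k-x^*$, $h=x_{k+1}-x^*$ and $D_k=\|e\|$. Complementarity gives

$$\gamma h_i(Mh)_i\le h_i(e_i-h_i)\le e_i^2/4.$$

By Fact 13(iv), $\langle h\mid e-h\rangle+\theta\|e\|^2\ge0$. Hence $\|e-h\|^2\le\|e-h\|\|e\|+\theta\|e\|^2$, which implies $\|x_{k+1}-x_k\|\le(1+\theta)D_k$.

Take $c,r$ from Fact 13(vii), and put $\gamma_0=(1+\theta)\max\{2c,D_0/r\}$. Since $(x_k-x_{k+1})/\gamma\in A_Mx_{k+1}+q$, induction gives $D_{k+1}\le D_k/2$. The steps therefore decay geometrically, and the limit is a solution. □

### D.3. Proof of Lemma 10

Proof. Let $Q$ be the convex hull of the graph of $f|_K$, and let $g(x)=\min\{t\mid(x,t)\in Q\}$ be the convex envelope. Among the points with $g(x_0)<f(x_0)$, choose one for which the smallest face $Q_0$ of $Q$ containing $(x_0,g(x_0))$ has minimal dimension. This dimension is positive, because the extreme points of $Q$ lie on the graph of $f$.

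The point $(x_0,g(x_0))$ is relatively interior to $Q_0$. Every point of $Q_0$ lies on the graph of $g$, since otherwise $g(x_0)$ could be lowered. Thus $Q_0$ is the graph of an affine function over a compact convex set $\Phi\subset K$. By minimality, $f=g$ on the relative boundary $\partial\Phi$.

Let $L$ be the direction space of $\Phi$, and put $H=K\cap(x_0+L^\perp)$. The convex envelope of $f|_H$ exceeds $g$ at $x_0$. Otherwise $(x_0,g(x_0))$ would be a convex combination of points $(x,f(x))$ with $x\in H$. These points would lie in the face $Q_0$, so each $x$ would belong to $\Phi\cap H=\{x_0\}$, contradicting $g(x_0)<f(x_0)$.

By separation, there is an affine function $\ell$ on $x_0+L^\perp$ with $\ell<f$ on $H$ and $\ell(x_0)=g(x_0)$. Extend it affinely to $\mathbb R^n$ so that $\ell=g$ on $\Phi$. For every $u$ near $\nabla\ell$, the function $f_u=f-\langle u\mid\cdot\rangle$ satisfies

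$$\alpha:=\max_{\partial\Phi}f_u<\min_Hf_u.$$

Let $\Pi$ be the set of continuous maps $\Phi\to K$ that fix $\partial\Phi$ pointwise. The image of each $\pi\in\Pi$ meets $H$, by Brouwer's theorem applied after orthogonal projection onto $x_0+L$. Therefore

$$c:=\inf_{\pi\in\Pi}\max_\Phi f_u\circ\pi>\alpha\ge\min_Kf_u.$$

It remains to find a stationary point of $f_u$ on $K$ at level $c$, since a minimizer supplies a second one.

Put $r(x)=P_K(x-\nabla f_u(x))-x$, where $P_K$ is the projection onto $K$. The zeros of $r$ are the stationary points, and $\langle\nabla f_u(x)\mid r(x)\rangle\le-\|r(x)\|^2$. If there is no zero at level $c$, compactness gives $\varepsilon\in\,]0,c-\alpha[$ and $\delta>0$ such that $\|r\|^2\ge\delta$ wherever $|f_u-c|\le\varepsilon$ on $K$.

Choose a continuous $\chi\colon K\to[0,1]$ that equals $0$ where $f_u\le c-\varepsilon$ and $1$ where $f_u\ge c-\varepsilon/2$. By uniform continuity of $\nabla f$ on $K$, there is $t\in\,]0,1]$ such that the map $Tx=x+t\chi(x)r(x)$ from $K$ to $K$ satisfies

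$$f_u(Tx)\le f_u(x)-t\chi(x)\delta/2\qquad\text{whenever }f_u(x)\le c+\varepsilon.$$

Take $\pi\in\Pi$ with $\max f_u\circ\pi<c+\min\{\varepsilon,t\delta/2\}$. Then $T\circ\pi\in\Pi$ and $\max f_u\circ T\circ\pi<c$, a contradiction. □

### D.4. Proof of Theorem 11

Proof. By (1.1), the operator $W\circ\boldsymbol A^{-1}+\rho\operatorname{Id}$ is monotone. Since $W$ is injective, Fact 13(viii) shows that $\boldsymbol A^{-1}$ has at most one value outside a null set. By Fubini's theorem, almost every $d'\in\operatorname{int}C(X)$ has the following property: for almost every $u$, the set $\boldsymbol A^{-1}(u,d'-d)$ has at most one element.

Fix such a $d'$, and put $K=\{x\in X\mid Cx=d'\}$. The set $K$ meets the relative interior of $X$, so $N_K=N_X+\operatorname{ran}(C^\intercal)$ on $K$. Every solution of $u\in\nabla f(x)+N_K(x)$ therefore has a multiplier and gives an element of $\boldsymbol A^{-1}(u,d'-d)$. By Lemma 10, $f$ is convex on $K$.

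Now let $x,x'$ be feasible for (4.1), and let $t\in\,]0,1[$. The set $(1-t)d+t\operatorname{int}C(X)$ is a nonempty open subset of $\operatorname{int}C(X)$. It therefore contains a point $d'=(1-t)d+tCx_t$, with $x_t\in X$, that has the property above. Hence $f$ is convex on the segment $(1-t)[x,x']+tx_t$. Since $X$ is bounded and $f$ is continuous, letting $t\downarrow0$ shows that $f$ is convex on $[x,x']$. □
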